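# Which Gaussian Processes Are Limits of Stationary Empirical Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem for the empirical central limit theorem under $\alpha$-mixing: given a marginal distribution and a Gaussian process, is there a stationary sequence with that limit? For finite-dimensional distributions we give a complete answer. Cell frequencies with mean $p$ can have limiting covariance matrix $V$ if and only if $p+\operatorname{range}V$ is the affine hull of its integer points. For whole processes with regular covariance, an arithmetic condition of this kind and a lower bound on the quadratic variation are necessary and sufficient. In both cases, every possible limit comes from an $m$-dependent sequence. We also identify further combinatorial restrictions on singular covariances.

**Running title:** Limits of stationary empirical processes

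**MSC2020 Subject classification:** Primary 60F17; secondary 60G10, 60G15.

## 1 Introduction

Let $\{X_i\}_{i\in\mathbb Z}$ be a stationary sequence of real random variables with distribution $F$, and let
$$\mathbb G_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\{g(X_i)-\mathbb Eg(X_i)\}\tag1$$
be its empirical process. Suppose that the strong mixing coefficients satisfy
$$\alpha_n=O(n^{-r})\quad\text{for some }r>1.\tag2$$
Rio (2000, Theorem 7.2) proved weak convergence of the classical process, indexed by $g=1_{(-\infty,t]}$. Radulović and Wegkamp (2017, Corollary 2) extended this to classes of right-continuous functions of uniformly bounded variation. The limit is centered Gaussian with covariance
$$\Gamma(f,g)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(X_0),g(X_k)).\tag3$$
They note that (3) can rarely be computed, and turn to the bootstrap. We ask the inverse question: given $F$, which covariances can occur in (3)?

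The limit theory, from Doukhan, Massart and Rio (1995) to Dedecker, Kroll, Merlevède and Wendler (2026), goes from the sequence to the limit. We know of no treatment of the converse, but two lines of work are close to it.

The first concerns degeneracy. For finite Markov chains, the rank of (3) is determined by the lattice of cycles (Kolmogorov, 1949). If the ergodic sums of a centered indicator are bounded, the system has an eigenvalue (Furstenberg, Keynes and Shapiro, 1973; Halász, 1976). Partial sums of strongly mixing sequences are either tight after centering or dissipate (Bradley, 1994). Our arithmetic condition descends from these facts.

The second is the realizability problem for point processes. Yamada (1961) observed that integrality restricts variances. Kuna, Lebowitz and Speer (2007, 2011) gave sufficient conditions at low density, and a general criterion involving all nonnegative quadratic polynomials of a configuration.

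The conditions obtained here are explicit and involve no smallness assumption. Most of the work is in proving sufficiency, since the marginal and the infinite-dimensional covariance must both be matched exactly. We use an urn scheme with a linear prediction rule, in the spirit of Blackwell and MacQueen (1973), but with signed operator-valued reinforcement. Its balls are random equal-weight quadrature formulas, related to the averaging sets of Seymour and Zaslavsky (1984) and to complete mixability (Wang and Wang, 2011). A theorem of Holroyd and Liggett (2016) turns the resulting blocks into an $m$-dependent sequence.

Section 2 states the main result (Theorem 1) and its consequences. Section 3 treats singular covariances (Theorem 4). Both theorems are proved in Section 4, and the appendix states four known results that the proofs use.

## 2 Main results

We write $Fg=\int g\,dF$ and identify functions that agree $F$-almost everywhere. A *covariance* is a symmetric nonnegative definite bilinear form $\Gamma$ on $L^\infty(F)$ with $\Gamma(1,1)=0$. It is *attainable* if it equals (3) for a stationary sequence with marginal $F$ satisfying (2). It is *finitely attainable* if this sequence can be taken $m$-dependent for some $m$.

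A bounded function $g$ is *null* if $\Gamma(g,g)=0$. The null functions form a linear space containing the constants. We consider two conditions on this space.

- **A1:** Every null function with finitely many values is a linear combination of integer-valued null functions.
- **A2:** Every integer-valued null function $g$ has $Fg\in\mathbb Z$.

In this section the covariance has the form
$$\Gamma(f,g)=\int fg\,w\,dF+\iint f(x)K(x,y)g(y)\,dF(x)\,dF(y),\tag4$$
where $w$ and $K$ are bounded, $K$ is symmetric, and $w=1$ at the atoms of $F$. For uniform $F$, the corresponding process on $[0,1]$ has covariance function $\int_0^{s\wedge t}w+\int_0^s\int_0^tK$. Thus $w$ is the density of its quadratic variation, and the Brownian bridge has $w=1$, $K=-1$. Both (3) and (4) are continuous under bounded pointwise convergence, so they are determined by their values on half-lines.

Call $g$ *piecewise Lipschitz* if $(0,1)$ splits into finitely many intervals on each of which $g\circ F^{-1}$ agrees almost everywhere with a Lipschitz function.

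**Theorem 1.** *Let $\Gamma$ be a covariance of the form (4) whose null functions are piecewise Lipschitz. The following are equivalent:*

1. *$\Gamma$ is attainable;*
2. *$\Gamma$ is finitely attainable;*
3. *$w\ge1$ almost everywhere, and A1 and A2 hold.*

**Remark.** The regularity of the null functions is used only for $3\Rightarrow2$. If the constants are the only null functions, the criterion is simply $w\ge1$. Conditions A1 and A2 are necessary for every attainable covariance, whether or not it has the form (4).

Theorem 1 determines all finite-dimensional limits of the classical process, for every $F$.

**Corollary 2.** *Let the intervals $I_1,\dots,I_k$ partition $\mathbb R$, with $p_j=F(I_j)>0$. Let $V$ be a nonnegative definite $k\times k$ matrix with $V\mathbf 1=0$. There is a stationary sequence with marginal $F$, satisfying (2), for which $(\mathbb G_n(1_{I_j}))_{j\le k}$ converges weakly to $N(0,V)$ if and only if*
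$$p+\operatorname{range}V\ \text{ is the affine hull of its integer points.}$$
*In that case the sequence can be taken $m$-dependent.*

**Proof.** Replacing $X_i$ by the label of its cell preserves (2). Conversely, given $m$-dependent labels, we can draw the $X_i$ conditionally independently within their cells. We may therefore assume that $F$ lives on $k$ points. Then Theorem 1 applies to every covariance, with $w=1$.

Condition A1 says that $\ker V$, or equivalently $\operatorname{range}V$, is spanned by integer vectors. Suppose so, and let $M$ be an integer matrix whose rows span $\ker V$. By lattice duality, $Mz=Mp$ has an integer solution if and only if $h\cdot p\in\mathbb Z$ for every integer vector $h\in\ker V$. Thus A2 says that $p+\operatorname{range}V$ contains an integer point. ∎

Every $V$ of rank $k-1$ therefore occurs. For $p=(\frac13,\frac13,\frac13)$, a rank-one matrix $vv^\top$ with $\sum v_j=0$ occurs exactly when $v$ is proportional to an integer vector whose coordinates are all $1$ modulo $3$. So $v=(1,-2,1)$ is possible and $v=(1,2,-3)$ is not.

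**Corollary 3.** *Let $F$ be uniform on $[0,1]$, and let $\Gamma$ be a covariance of the form (4) with $w$ and $K$ Lipschitz. Then $\Gamma$ is attainable if and only if $w\ge1$, and in that case it is finitely attainable.*

**Proof.** Necessity follows from the Remark. If $w\ge1$, a null function satisfies $g=-w^{-1}\int K(\cdot,y)g(y)\,dy$, so it is Lipschitz. If it has finitely many values, it is constant. Hence A1 and A2 hold. ∎

For instance, every Ornstein–Uhlenbeck bridge with unit diffusion coefficient is the limit for an $m$-dependent uniform sequence. So is the Brownian bridge $\mathbb B$ conditioned on $\int g_j\,d\mathbb B=0$ for finitely many Lipschitz functions $g_j$. On the other hand, neither $0.99\,\mathbb B$ nor $\mathbb B$ conditioned on $\mathbb B(1/2)=0$ is a limit under (2).

## 3 Singular covariances

The condition $w\ge1$ arises because $w$ counts ties. When the covariance has singular mass off the diagonal, ties are replaced by clusters.

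A *cluster* is a measure $\nu=\delta_{x_1}+\dots+\delta_{x_j}$, of size $|\nu|=j\ge1$. Let $\mathcal A$ be the algebra of operators that are bounded on both $L^1(F)$ and $L^\infty(F)$. Fix a Borel map $\phi:\mathbb R\to\mathbb R$ under which the image of $F$ has no atoms. Let $\Sigma$ be a symmetric signed measure carried by $\{(x,y):\phi(x)=\phi(y)\}$, such that the marginals of $|\Sigma|$ are at most a multiple of $F$. It defines $S\in\mathcal A$ through $\langle Sf,g\rangle=\int f\otimes g\,d\Sigma$.

**Theorem 4.** *Suppose that $S$ is invertible in $\mathcal A$ and $K$ is a bounded symmetric kernel. Suppose that $\Gamma(f,g)=\langle(S+K)f,g\rangle$ is a covariance whose only null functions are the constants.*

1. *If $\Gamma$ is attainable, there is a measure $\Lambda$ on clusters with*
$$\int\nu\,d\Lambda=F,\qquad\int\nu\otimes\nu\,d\Lambda=\Sigma,\qquad\gcd\{j:\Lambda(|\nu|=j)>0\}=1.\tag5$$
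2. *$\Gamma$ is finitely attainable if and only if (5) holds for a measure $\Lambda$ on clusters of bounded size.*

For a concrete family, let $C$ be a positive definite $k\times k$ correlation matrix. Split $[0,1]$ into equal intervals $I_1,\dots,I_k$. Let $W$ be the continuous process, started at zero, whose increments along these intervals are standard Brownian motions with correlation matrix $C$.

**Corollary 5.** *The bridge $W(t)-tW(1)$ is the limit for a uniform stationary sequence satisfying (2) if and only if*
$$C=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\lambda_J1_J1_J^\top,\qquad\lambda_J\ge0,\qquad\gcd\{|J|:\lambda_J>0\}=1.$$
*In that case the sequence can be taken $m$-dependent.*

**Proof.** Theorem 4 applies with $\phi(x)=kx\bmod1$ and $S$ acting by $C$ on each level set of $\phi$. Given $\Lambda$, put $z_i=\nu(I_i)$. Then $\int z_i\,d\Lambda=1/k$ and $\int z_iz_j\,d\Lambda=C_{ij}/k$. Since $C_{ii}=1$, we have $z_i\in\{0,1\}$, and we take $\lambda_J=k\Lambda(z=1_J)$. Conversely, give the cluster $\{t+(i-1)/k:i\in J\}$ the weight $\lambda_J\,dt$ for $0<t<1/k$. ∎

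Without the divisibility condition, these matrices form a section of the correlation cone (Deza and Laurent, 1997). As an example, take $k=5$, with correlation $\rho$ between cyclically adjacent intervals and zero otherwise. The matrix $C$ is positive definite for $-1/2<\rho<(\sqrt5-1)/2$. Only singletons and adjacent pairs can have positive weight, and their weights must be $1-2\rho$ and $\rho$. The bridge is therefore a limit exactly when $0\le\rho<1/2$. The endpoint $1/2$ is excluded by parity.

Our sufficient conditions do not cover unbounded kernels, irregular null functions or arbitrary singular parts. We leave those cases open.

## 4 Proofs for Theorem 1 and Theorem 4

From now on, $c$ and $C$ denote positive constants that may change from line to line. We start with the necessary conditions.

**Lemma 6.** *Every attainable covariance satisfies A1 and A2.*

**Proof.** We may assume $1<r<2$. Let $g$ be null and $T_n=\sum_{i=1}^n\{g(X_i)-Fg\}$. The autocovariances $c_k$ are $O(|k|^{-r})$ and sum to zero, so
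$$\mathbb ET_n^2=-\sum_k\min(|k|,n)c_k=O(n^{2-r}).$$

We first show that $\{T_n\}$ is tight. Put $d_n(u)=1-|\mathbb Ee^{iuT_n}|^2$. Then $d_n(u)\le4d_n(u/2)$ and $d_n(u)\le u^2\mathbb ET_n^2$. For $0<|u|\le1$, insert gaps of length $q=\lceil|u|^{-1/2}\rceil$ between the four quarters of $T_{4n}$. This changes the sum by $O(q)$, so the covariance inequality gives $|\mathbb Ee^{iuT_{4n}}|\le|\mathbb Ee^{iuT_n}|^4+C|u|^{1/2}$. Hence
$$d_{4n}(u/2)\ge1-\{1-d_n(u)/4\}^4-C|u|^{1/2}.\tag6$$

Fix $\rho<1$ larger than both $4^{1-r}$ and $2^{-1/2}$. Let $0<\varepsilon\le(1-\rho)/2$ and $C|u|^{1/2}\le\varepsilon^2$. If $d_n(u)\ge\varepsilon$, then (6) and $1-(1-d/4)^4\ge d-d^2$ give, by induction,
$$d_{4^jn}(2^{-j}u)\ge\varepsilon\rho^j\qquad(j\ge0).$$
This is impossible, since the left side is $O(4^{(1-r)j})$. Thus $\sup_nd_n(u)\to0$ as $u\to0$, and $T_n-m_n$ is tight for medians $m_n$. Splitting $T_{2n}$ in half shows that $|m_{2n}-2m_n|\le C$. Since $2^{-j}m_{2^jn}\to0$, we get $|m_n|\le C$, so $\{T_n\}$ is tight.

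By Lemma A, $g(X_i)-Fg=\eta_i-\eta_{i-1}$ for a stationary factor $\{\eta_i\}$ of the sequence. The differences $\eta_{-j}-\eta_0$, $j\ge1$, are functions of $\{X_i\}_{i\le0}$. By the ergodic theorem, their empirical law converges to the stationary law of $\eta$ translated by $-\eta_0$. So $\eta_0$ is a function of $\{X_i\}_{i\le0}$. The same argument, run forward, shows that $\eta_n$ is a function of $\{X_i\}_{i>n}$. Consequently,
$$\sup_{u\in\mathbb R}\Big|\mathbb Ee^{iuT_n}-|\mathbb Ee^{iu\eta_0}|^2\Big|\le16\alpha_n.\tag7$$
If $g$ is integer-valued, (7) at $u=2\pi$ shows that $e^{-2\pi inFg}$ converges. This proves A2.

If $g$ has finitely many values, write $g=\theta\cdot h$, where $h$ is bounded and $\mathbb Z^d$-valued and the coordinates of $\theta$ are rationally independent. The function
$$\psi_n(v)=\Big|\mathbb E\exp\Big(iv\cdot\sum_{k=1}^nh(X_k)\Big)\Big|$$
is continuous and $2\pi$-periodic in each coordinate. For $n\ge m$, (7) gives $|\psi_n-\psi_m|\le32\alpha_m$ on the line $\mathbb R\theta$. This line is dense modulo $2\pi\mathbb Z^d$, so the bound holds everywhere. Take $v$ to be the $j$th unit vector divided by $\sqrt n$. The central limit theorem (Rio, 2000, Chapter 4) yields $e^{-\Gamma(h_j,h_j)/2}\ge1-32\alpha_m$ for every $m$. So each $h_j$ is null, which proves A1. ∎

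For a Borel map $\phi$, write $E=\{(x,y):\phi(x)=\phi(y)\}$ and
$$\nu_0=\sum_{k\in\mathbb Z}1\{\phi(X_k)=\phi(X_0)\}\,\delta_{X_k}.$$

**Lemma 7.** *Assume (2). Suppose that (3) is given by the measure $\Sigma+K\,d(F\otimes F)$, where $\Sigma$ is finite and carried by $E$, and $K$ is bounded. Then*
$$\int f\otimes g\,d\Sigma=\mathbb E[f(X_0)\nu_0(g)]$$
*for all bounded $f,g$ such that $f$ vanishes on the level sets of $\phi$ of positive $F$-measure.*

**Proof.** Let $\mathcal P_j$ be nested finite Borel partitions of $\mathbb R$ that separate points. Let $E_j$ be the set of $(x,y)$ with $\phi(x)$ and $\phi(y)$ in the same cell. Then $E_j\downarrow E$ and $\int_{E_j}|f\otimes g|\,d(F\otimes F)\to0$. Hence
$$\sum_{I\in\mathcal P_j}\Gamma\big(f\,1_I(\phi),g\,1_I(\phi)\big)\longrightarrow\int f\otimes g\,d\Sigma.$$
Expand the left side by (3). Its lag-$k$ term tends to $\mathbb E[f(X_0)g(X_k)1_E(X_0,X_k)]$. That term is also the average of
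$$\operatorname{Cov}\big(f(X_0)\sigma(\phi(X_0)),\,g(X_k)\sigma(\phi(X_k))\big)$$
over functions $\sigma$ that assign independent random signs to the cells. For $k\ne0$ it is therefore at most $4\alpha_{|k|}\|f\|_\infty\|g\|_\infty$ in absolute value, and dominated convergence applies. ∎

We turn to the constructions. We identify bounded kernels with bounded operators from $L^1$ to $L^\infty$.

**Lemma 8 (Urn Lemma).** *Let $Q$ be a probability measure on a standard Borel space. Let $K$ be a bounded symmetric kernel with $K1=0$ and $I+K\ge cI$ on $L^2(Q)$. For all large $n$, there is an exchangeable vector $(Y_1,\dots,Y_n)$ whose pairs have density exactly $1+K/(n-1)$ with respect to $Q\otimes Q$.*

**Proof.** Choose $\varepsilon>0$ so small that $I+K/(1-\varepsilon)$ is still bounded below by a positive constant. Put
$$B=\frac{K}{(1-\varepsilon)(n-1)},\qquad B_j=B\{I+(j-1)B\}^{-1},\quad1\le j\le n.$$
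The inverses are uniformly bounded on $L^2(Q)$, and
$$B_j=B-(j-1)B\{I+(j-1)B\}^{-1}B.$$
So $B_j$ has a symmetric kernel bounded by $C/n$. We choose a version all of whose sections have mean zero.

Let $\bar u$ denote $u$ truncated to $[-\frac12,\frac12]$. Start with $u_0=0$. Given the past, draw $Y_j$ from the density $p_j$ and update $u_j$, where
$$p_j=1+\bar u_{j-1}-Q\bar u_{j-1},\qquad u_j=u_{j-1}+B_j(\cdot,Y_j)-B_jp_j.$$
Then $0\le p_j\le2$ and $Qu_j=0$. For each $y$, $u_j(y)$ is a martingale with increments at most $C/n$. Azuma's inequality and Fubini's theorem give
$$\sup_{j,y}\mathbb E|p_j(y)-1-u_{j-1}(y)|\le Ce^{-cn}.\tag8$$
The same bound holds, uniformly in $i$ and $x$, for the expectation $\mathbb E^{i,x}$ under which the $i$th draw is forced to equal $x$. Indeed, only one increment then fails to be a martingale difference, and it has size at most $C/n$.

Write $\approx$ for equality up to an error that is uniformly exponentially small in $n$. Let $R_i(x,y)=\mathbb E[u_i(x)u_i(y)]$. Computing the conditional covariance of an increment and using (8), we find
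$$R_i\approx R_{i-1}+B_i^2-B_iR_{i-1}B_i,\qquad R_0=0.$$
Substitution shows that $iBB_i$ solves this recursion exactly. Each step multiplies the previous error by at most $1+C/n^2$, so $R_i\approx iBB_i$.

For $i<j$, the density of $(Y_i,Y_j)$ at $(x,y)$ is
$$\begin{aligned}\mathbb E^{i,x}[p_i(x)p_j(y)]&\approx\mathbb E^{i,x}[p_i(x)\{1+u_i(y)\}]\\&\approx\mathbb E\big[\{1+u_{i-1}(x)\}\{1+B_i(x,y)+((I-B_i)u_{i-1})(y)\}\big]\\&=1+\{B_i+R_{i-1}(I-B_i)\}(x,y)\approx1+B(x,y).\end{aligned}$$
The last step uses $B_{i-1}(I-B_i)=B_i$ for $i\ge2$.

Permute the draws at random and call the resulting law $Q'$. Its pair density is $1+B+e$, where $e$ is symmetric, has integral zero and is exponentially small. Write $e(x,y)=e_1(x)+e_1(y)+e_2(x,y)$ with $e_1(x)=\int e(x,y)\,dQ(y)$. For large $n$,
$$1-\frac{1-\varepsilon}{\varepsilon}\Big\{\sum_ie_1(y_i)+\sum_{i<j}e_2(y_i,y_j)\Big\}$$
is the density, with respect to $Q^n$, of a probability measure $Q''$. Its pair density is $1-(1-\varepsilon)e/\varepsilon$. The mixture $(1-\varepsilon)Q'+\varepsilon Q''$ is the required law. ∎

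We need a fact about operators $\Gamma=S+K\ge0$, where $S$ is self-adjoint and invertible in $\mathcal A$ and $K$ is a bounded kernel. Since $K$ is compact on $L^2(F)$, the space $\ker\Gamma$ is finite-dimensional. Its elements satisfy $g=-S^{-1}Kg$, so they are bounded. Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. By the Fredholm alternative, $G=(\Gamma+\Pi)^{-1}$ exists on $L^2(F)$. Moreover $G\in\mathcal A$, because with $K'=K+\Pi$,
$$G=S^{-1}-S^{-1}K'S^{-1}+S^{-1}K'GK'S^{-1}.\tag9$$

An *$\ell$-block* is a random cluster $\omega$ of size $\ell$ with $\mathbb E\omega=\ell F$. Its covariance is the form $\ell^{-1}\operatorname{Cov}(\omega(f),\omega(g))$.

**Lemma 9.** *Let $\Gamma=S+K$ be a covariance as above. Suppose that, for all large $\ell$, there is an $\ell$-block whose covariance $\Gamma_\ell$ differs from $\Gamma$ by a bounded kernel and has the same null functions. Then $\Gamma$ is finitely attainable.*

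**Proof.** Let $Q$ be the law of the $\ell$-block, and define
$$(Uf)(\omega)=\ell^{-1/2}\{\omega(f)-\ell Ff\}.$$
The operator $U:L^p(F)\to L^p(Q)$ and its adjoint are bounded for $1\le p\le\infty$. Also $U^*U=\Gamma_\ell$ and $U^*1=0$. With $G=(\Gamma_\ell+\Pi)^{-1}$, put
$$\widetilde K=UG(\Gamma-\Gamma_\ell)GU^*.$$
By (9), this is a bounded symmetric kernel, and $\widetilde K1=0$. Since $\Gamma_\ell G=I-\Pi$,
$$U^*(I+\widetilde K)U=\Gamma.\tag{10}$$
The operator $\widetilde K$ vanishes on the orthogonal complement of the range of $U$. On that range,
$$\langle(I+\widetilde K)Uf,Uf\rangle=\Gamma(f,f)\ge c\|(I-\Pi)f\|_2^2\ge c'\|Uf\|_2^2.$$
Lemma 8 therefore applies to $Q$ and $\widetilde K$. By (10), the sum of the resulting $n$ blocks is an $n\ell$-block with covariance exactly $\Gamma$.

Apply this to $\ell$ and $\ell+1$, with two distinct large primes as the values of $n$. We obtain blocks of two coprime sizes, both with covariance $\Gamma$. Tile $\mathbb Z$ by intervals of these two lengths as in Lemma B. Fill the tiles with independent blocks, each listed in uniformly random order.

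The resulting sequence is stationary. Given the tiling, each $X_i$ has law $F$, and $\sum_{i=1}^nf(X_i)$ has variance $n\Gamma(f,f)+O(1)$. Hence (3) equals $\Gamma$. For large $m$, the families $\{X_i\}_{i\le0}$ and $\{X_i\}_{i>m}$ are conditionally independent given the tiling. Their conditional laws depend only on $\{\tau_i\}_{i\le0}$ and $\{\tau_i\}_{i>m}$, respectively, and these are independent. So the sequence is $m$-dependent. ∎

The next lemma uses A1 and A2 to cancel sums of null functions exactly.

**Lemma 10.** *Assume the hypotheses and statement 3 of Theorem 1. The null functions have a basis $1,g_1,\dots,g_d$ such that $\mathbf g=(g_1,\dots,g_d)$ has mean zero and takes values in a group $H=\mathbb Z^a\times\mathbb R^b$ with the following property.*

*There are constants $q$ and $C$ such that, for each integer $M\ge1$ and each $s\in H$ with $|s|_\infty\le M$, one can draw $qM$ points whose $\mathbf g$-values sum to $s$. Their law is measurable in $s$, and all their one- and two-point densities with respect to $F$ and $F\otimes F$ are at most $C$.*

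**Proof.** The integer-valued null functions form a discrete subgroup of a finite-dimensional space. By A1 and A2, those of mean zero span the space of all mean-zero null functions with finitely many values. Let $\mathbf g^{(1)}=(g_1,\dots,g_a)$ be a $\mathbb Z$-basis of this lattice. Complete it by $\mathbf g^{(2)}$, with $b$ coordinates, to a basis of the mean-zero null functions. Let $\mu$ be the law of $\mathbf g$, and let $\lambda$ be Haar measure on $H$.

If $b>0$, the derivatives of the coordinates of $\mathbf g^{(2)}\circ F^{-1}$ are linearly independent. Otherwise a nontrivial combination of these coordinates would have finitely many values. The map
$$(t_1,\dots,t_b)\mapsto\sum_i\mathbf g^{(2)}(F^{-1}(t_i))$$
therefore has nonzero Jacobian on a set of positive measure. By the area formula, $\mu^{*b}$ has a nonzero absolutely continuous part. A convolution of two bounded densities is continuous, so $\mu^{*2b}\ge c\lambda$ on some nonempty open set $O\subset H$. For $b=0$ this holds with $O=\{0\}$.

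Suppose that a character of $H$ is $\mu$-almost surely constant. By the preceding paragraph, it is trivial on $\mathbb R^b$. So it is given by some $v\in\mathbb R^a$ for which $v\cdot\mathbf g^{(1)}-t$ is integer-valued, with $t$ constant. Condition A2 gives $t\in\mathbb Z$, and the choice of basis then gives $v\in\mathbb Z^a$. Thus the character is trivial, and Lemma C applies. Since $\mu^{*(n+2b)}(dy)\ge c\,\mu^{*n}(y-O)\lambda(dy)$, there is $q_0\ge1$ with
$$\mu^{*q_0}\ge c\lambda\quad\text{on }H\cap[-3,3]^d.\tag{11}$$

Let $|s|_\infty\le1$. Draw $s_1,s_2$ independently and uniformly from $H\cap[-1,1]^d$, and put $s_3=s-s_1-s_2$. Given these, draw three independent groups of $q_0$ points, the $i$th from $F^{q_0}$ conditioned to have $\mathbf g$-sum $s_i$. By (11), any two of the $s_i$ have a bounded joint density with respect to $\mu^{*q_0}\otimes\mu^{*q_0}$. So the conditional laws are almost surely well defined, and any two groups have a bounded joint density, uniformly in $s$.

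For general $M$, write $s$ measurably as a sum of $M$ elements of $H\cap[-1,1]^d$, and treat these independently. We may take $q=3q_0$. ∎

### Proof of Theorem 1

Clearly $2\Rightarrow1$. Under statement 1, Lemma 6 gives A1 and A2. Lemma 7, with $\phi(x)=x$ and $g=1$, gives $w(X_0)=\mathbb E[\,|\nu_0|\mid X_0]\ge1$ off the atoms of $F$. So $1\Rightarrow3$.

For $3\Rightarrow2$ we verify the hypothesis of Lemma 9, with $S$ equal to multiplication by $w$. Take $\mathbf g$ and $q$ from Lemma 10, and put
$$\mathcal V=\{v\in L^\infty(F):Fv=0,\ F(v\mathbf g)=0\}.$$
Fix an integer $D\ge1+\|\mathbf g\|_\infty$, and let $M=\lceil\ell^{2/3}\rceil$. For $v\in\mathcal V$ with $\|v\|_\infty\le\frac12$, define a law $Q_v$ on clusters of size $\ell$ in three steps.

1. Draw $\ell-M-qDM$ independent points with density $1+v$, conditioned on their $\mathbf g$-sum having maximum norm at most $M$.
2. Draw $M$ independent points from $F$.
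3. Use Lemma 10 to draw $qDM$ points that make the total $\mathbf g$-sum zero.

By Chebyshev's inequality, the event in step 1 has probability $1-O(\ell^{-1/3})$, uniformly in $v$, even if one or two points are prescribed. So all two-point densities are uniformly bounded, and the mean measure of $Q_v$ is
$$\ell\{1+v+e(v)\}F,\qquad\|e(v)\|_\infty=O(\ell^{-1/3}).$$
Since the cluster has size $\ell$ and $\mathbf g$-sum zero, $e(v)\in\mathcal V$. Note also that $Q_v\ll Q_0$.

To create ties, define $Q^*$ by modifying $Q_0$. With probability
$$\frac{2\ell\,F(w-1)}{M(M-1)}=O(\ell^{-1/3}),$$
replace step 2 by $M$ copies of one point drawn with density proportional to $w-1$. The second factorial moment measure of $Q^*$ is $2\ell(w-1)F$ on the diagonal, plus a measure with bounded density. Its mean measure is $\ell(1+e_1)F$, with $e_1\in\mathcal V$ and $\|e_1\|_\infty=O(\ell^{-1/3})$.

Take $\ell$ so large that $e_1$ and all the $e(v)$ have norm at most $\frac14$. For $j\ge2$, put $v_j=-2e_{j-1}$ and $e_j=e(v_j)$, and set
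$$Q=\tfrac12Q^*+\sum_{j\ge2}2^{-j}Q_{v_j}.$$
The errors in the mean measure telescope:
$$\tfrac12e_1+\sum_{j\ge2}2^{-j}(e_j-2e_{j-1})=0.$$
So $Q$ is the law of an $\ell$-block. Its covariance $\Gamma_\ell$ is multiplication by $w$ plus a bounded kernel, and $1,g_1,\dots,g_d$ are null for it.

Conversely, let $h$ be null for $\Gamma_\ell$, with $Fh=0$. Then $\omega(h)=0$ almost surely under $Q$. The same holds under every $Q_v$, since $Q_v\ll Q_0\ll Q$. Taking means gives $F(hv)=-F(h\,e(v))$. If $\kappa$ is the norm of the functional $v\mapsto F(hv)$ on $\mathcal V$, it follows that $\kappa/2\le\kappa/4$. Hence $\kappa=0$, and $h$ lies in the span of $1,g_1,\dots,g_d$. Lemma 9 completes the proof. ∎

### Proof of Theorem 4

Suppose that $\Gamma$ is attainable. Lemma 7 gives $\mathbb E|\nu_0|<\infty$. Let $\Lambda$ be the law of $\nu_0$, weighted by $1/|\nu_0|$. Summing over the indices of the cluster and shifting each to the origin, stationarity gives
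$$\mathbb E[f(X_0)\Psi(\nu_0)]=\int\nu(f)\Psi(\nu)\,d\Lambda$$
for nonnegative $f$ and $\Psi$. The choices $\Psi=1$ and $\Psi(\nu)=\nu(g)$ give the first two identities in (5). If the sequence is $m$-dependent, equal values of $\phi$ almost surely occur only at lags up to $m$. In that case $|\nu_0|\le m+1$.

For the divisibility condition, write $L(I)=\{\phi(X_i):i\in I\}$. If $I,J\subset\mathbb Z$ have at most $n$ elements and $\min J-\max I\ge q$, then
$$\mathbb E|L(I)\cap L(J)|\le Cn\alpha_q.\tag{12}$$
To see this, apply Lemma D to the two vectors indicating which cells of $\mathcal P_j$ meet $L(I)$ and $L(J)$. Their norms are at most $\sqrt n$. The inner product of their means is at most $n^2(F\otimes F)(E_j)$, which tends to zero. Fatou's lemma gives (12).

The pairs $i\le0<i'$ with $2^k\le\max(-i,i')<2^{k+1}$ are covered by two products $I\times J$ with $n=2^{k+1}$ and $q=2^k$. Since $\sum_k2^k\alpha_{2^k}<\infty$, only finitely many clusters straddle the origin. Therefore
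$$N_t=\#\{i\le t:\phi(X_i)=\phi(X_{i'})\text{ for some }i'>t\}$$
is almost surely finite. If $t+1$ is the last index of a cluster $\nu$, then $N_{t+1}-N_t=1-|\nu|$. Otherwise the difference is $1$. If $d$ divides all cluster sizes, $e^{2\pi iN_0/d}$ is thus an eigenfunction of the shift with eigenvalue $e^{2\pi i/d}$. Mixing forces $d=1$.

It remains to prove sufficiency in statement 2. Let $J$ be the finite set of cluster sizes, and let $\lambda_j=\Lambda(|\nu|=j)>0$ for $j\in J$. Then $\sum_jj\lambda_j=1$. As $\gcd J=1$, the integer points of the hyperplane $\{x\in\mathbb R^J:\sum_jjx_j=\ell\}$ form a translate of a fixed lattice of rank $|J|-1$. Hence $(\ell\lambda_j)_j$ lies in the relative interior of the convex hull of those within distance $C$ of it. For large $\ell$, these points have positive coordinates. Choose a random vector $(Z_j)$ that charges all of them and has mean $(\ell\lambda_j)$.

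Given this vector, draw $Z_j$ independent clusters from $\Lambda$ conditioned on size $j$, for each $j$, and add them. This is an $\ell$-block. With subscripts $j$ denoting the conditioned laws,
$$\Gamma_\ell(f,f)=\sum_j\lambda_j\operatorname{Var}_j\nu(f)+\ell^{-1}\operatorname{Var}\Big(\sum_jZ_j\,\mathbb E_j\nu(f)\Big).$$
Since $\mathbb E_j\nu\le F/\lambda_j$, the operator $\Gamma_\ell-S$ has a bounded kernel.

If $f$ is null for $\Gamma_\ell$, the first term shows that $\nu(f)$ is a constant $c_j$ on clusters of size $j$. The second shows that $c_j=tj$ for some $t$. Then $\langle S(f-t),f-t\rangle=\int\nu(f-t)^2\,d\Lambda=0$. As $S$ is nonnegative and invertible, $f$ is constant. Lemma 9 now applies. ∎

## Appendix

We state the four known results used above.

**Lemma A** (Schmidt, 1977; see also Bradley, 1995). *Let $T$ be an ergodic invertible transformation preserving a probability measure, and let $\xi$ be a real measurable function. If the sums $\sum_{i=1}^n\xi\circ T^i$ are tight, then $\xi=\eta-\eta\circ T^{-1}$ for a real measurable function $\eta$.*

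**Lemma B** (Holroyd and Liggett, 2016). *For any two coprime positive integers, there is a stationary random tiling of $\mathbb Z$ by intervals of these lengths such that $\{\tau_i\}$ is $m$-dependent for some $m$. Here $\tau_i$ records the length of the tile containing $i$ and the position of $i$ in it.*

This is a case of their theorem that every nonlattice shift of finite type supports a stationary finitely dependent process.

**Lemma C** (Stone, 1967). *Let $\mu$ be a centered probability measure with bounded support on $H=\mathbb Z^a\times\mathbb R^b$. Suppose that no nontrivial continuous character of $H$ is $\mu$-almost surely constant. Then $n^{(a+b)/2}\mu^{*n}$ converges vaguely to a positive multiple of Haar measure.*

**Lemma D** (Dehling and Philipp, 1982). *There is an absolute constant $C$ such that bounded random vectors $\xi,\eta$ in a separable Hilbert space satisfy*
$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le C\,\alpha(\sigma(\xi),\sigma(\eta))\,\|\xi\|_\infty\|\eta\|_\infty.$$
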